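# Exact Sampling From Independent Sets Under a Deadline, Up To and At the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact sampling from the hard core gas model on a graph with $n$ vertices, $m$ edges and maximum degree $\Delta$. Huber gave an algorithm with polynomial expected running time for fugacity $\lambda\le 2/(\Delta-2)$. We treat every $\lambda=(1-\delta)\lambda_c(\Delta)$, where $\lambda_c$ is the uniqueness threshold and $\delta=0$ is allowed. Our running time is independent of the output, so a deadline may be imposed without biasing the sample. The expected time is $O(\min\{m+ne^{C/\sqrt\delta},\,n^C\})$, and no constant depends on $\Delta$. In particular, exact samples can be drawn in worst case polynomial time, with probability of success at least $1/2$, at the threshold itself. The term $m$ is shown to be necessary.

## 1 Introduction

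Let $G=(V,E)$ have $n$ vertices, $m$ edges and maximum degree $\Delta\ge3$. The hard core gas model with fugacity $\lambda>0$ gives each independent set $x$ the probability $\pi(x)=\lambda^{|x|}/Z$. The difficulty of sampling from $\pi$ changes at

$$\lambda_c=\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}}\sim\frac e\Delta .$$

For fixed $\lambda>\lambda_c$, not even approximate sampling is possible in polynomial time unless $RP=NP$ [18]. Glauber dynamics mixes in $O(n\log n)$ steps at any fixed relative distance below $\lambda_c$ [3, 4], and in polynomial time at $\lambda_c$ [2].

Huber [12] obtained exact samples for $\lambda\le2/(\Delta-2)$ from a bounding chain and coupling from the past. His expected time is $O(n\log n)$ inside this range and $O(n^2)$ at its endpoint. For expected time, the range has since been extended. Göbel, Liu, Manurangsi and Pappik [10] turn any rapidly mixing chain into an exact sampler, using a rare branch that takes exponential time. Davies and Tan [6] reach expected time $O(n)$ for fixed $\Delta$ and $\lambda<\lambda_c$. Liu, Wang, Yin and Zhou [17] reach $O_\delta(n)$ for all $\Delta$ and $\lambda\le(1-\delta)\lambda_c$.

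These guarantees require the user to wait for every run to finish, because discarding long runs may bias the sample. A sampler is *interruptible* [7] if its running time is independent of its output. Such a sampler can be cut off at a deadline. It then either reports failure or returns an exact sample, which is the guarantee required by Jerrum, Valiant and Vazirani [15]. Whether approximate samplers can be brought up to this standard is asked in [10].

Much less has been published on interruptible sampling. The protocol of [9] applies to bounding chains, and so to Huber's range. The randomness recycler of Fill and Huber [8] uses $O(n)$ iterations when $\lambda<4/(3\Delta-4)$. Weitz's deterministic counting algorithm [19], combined with [15], takes time $n^{O_\delta(\log\Delta)}$. That bound is not polynomial when $\Delta$ grows, and it does not reach $\lambda_c$. The following theorem removes both restrictions.

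**Theorem 1** *There is an absolute constant $C$ such that, for every $\Delta\ge3$ and every $\lambda=(1-\delta)\lambda_c(\Delta)$ with $0\le\delta<1$, an interruptible algorithm samples exactly from $\pi$ in expected time at most*

$$\tau=C\min\left\{m+ne^{C/\sqrt\delta},\ n^{C}\right\}.$$

*When $\delta=0$ the first term is read as infinite.*

Stopping at time $2\tau$ and applying Markov's inequality gives a worst case statement.

**Corollary 1** *For every $\lambda\le\lambda_c(\Delta)$ there is an algorithm which always halts within time $2\tau$ and fails with probability at most $1/2$. Given that it does not fail, its output has distribution exactly $\pi$.*

The two terms come from two algorithms, described in Sections 2 and 3 and analyzed in Section 4. For fixed $\delta>0$ the first is linear in the size of the input. Theorem 5 shows that this is optimal: no sampler with expected time $o(m)$ can be interruptible. The exponent of the second algorithm is large, and we have not tried to reduce it.

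The graph is given by adjacency lists. Arithmetic operations (square roots included), comparisons and uniform draws from $[0,1]$ take unit time. We identify sets with their indicator vectors, and write $N(v)$ for the neighbors of $v$ and $N[v]=N(v)\cup\{v\}$. For $H\subseteq V$, $\pi_H$ is the model on the subgraph induced by $H$. With $D=\Delta-1$, we have $\lambda_c\le4$, $\lambda_cD\le8$ and $\lambda_c\Delta\le12$.

## 2 Recycling With a Tree of Coins

As in [8], we add vertices to $H$ one at a time while keeping $X\sim\pi_H$. An attempt to occupy a new vertex may reveal that one of its neighbors is occupied, and this information must then be erased. We erase it by exchanging bits of $X$ with the coins of a random tree. The tree follows Weitz's recursion [19], and its values are those of a Galton–Watson game [11]. Related recursions with coins appear in [1, 13].

A *coin* equals 1 with probability $\theta=\lambda/(1+\lambda)$, and 0 otherwise. Each node $t$ of the tree carries a set $H_t$ and a list $A_t=(u_1,\dots,u_d)$ of vertices of $H_t$. For each $i$, coins are flipped until a 0 appears. Every 1 creates a child $c$ with

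$$H_c=H_t\setminus\{u_1,\dots,u_i\},\qquad A_c=N(u_i)\cap H_c .$$

The tree has height at most $n$, so it is almost surely finite.

The *value at level $\ell$* is defined as follows. Nodes of depth at least $\ell$ have $\mathrm{val}_\ell={?}$. Any other node has value 0 if some child has value 1, value 1 if all its children have value 0, and value ? otherwise. A value 0 or 1 does not change when $\ell$ increases.

Call $t$ *$\ell$-open* if no node on the path from the root to $t$ has an older (earlier created) sibling with $\mathrm{val}_\ell=1$. Call it *open* if this holds with $\ell$ equal to its depth. The procedure below builds the tree depth first, so whether a node is open depends only on coins already used.

**Visit**$(t)$

> **For** $i=d$ down to $1$, **repeat**
> > **Flip** a coin $b$
> >
> > **If** $t$ is open, $X\subseteq H_t\setminus\{u_1,\dots,u_{i-1}\}$ and $X\cap N(u_i)=\emptyset$, **exchange** the bits $b$ and $X(u_i)$
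> >
> > **If** $b=1$, create a child $c$ for index $i$ and run **Visit**$(c)$
>
> **until** $b=0$

**Recycler**

> **Set** $H=X=\emptyset$
>
> **For** each vertex $v$, **repeat**
> > **Flip** a coin $b$
> >
> > **Case 1:** $b=0$. Add $v$ to $H$
> >
> > **Case 2:** $b=1$ and $X\cap N(v)=\emptyset$. Add $v$ to $H$ and to $X$
> >
> > **Case 3:** otherwise. **Visit** a new root with set $H$ and list $N(v)\cap H$
>
> **until** $v\in H$

Three more terms are needed.

- A node $t$ is *genuine* if $X\subseteq H_t$ when $t$ is created. In that case let $a(t)$ be 1 if $X\cap A_t=\emptyset$ at that moment, and 0 otherwise.
- A node is *active* if it is genuine and open. No exchange occurs in the subtree of an inactive node.
- A node of depth $\ell$ is *live* if all its ancestors have $\mathrm{val}_\ell={?}$. Equivalently, no node on its path has any sibling with $\mathrm{val}_\ell=1$. Ancestors of live nodes are live.

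**Lemma 1** *If $t$ is genuine and $\ell$-open, then $\mathrm{val}_\ell(t)\in\{a(t),?\}$. Every active node is live.*

**Proof.** We first describe the children of an active node $t$. When work on index $i$ begins, the bits of $u_1,\dots,u_i$ are as they were when $t$ was created. Let $i^*$ be the least index with $u_{i^*}\in X$ at that time, if there is one.

Children with index $i>i^*$ are not genuine. At index $i^*$, the exchange produces children that are not genuine until it removes $u_{i^*}$ from $X$. It then produces a genuine child $c^*$ with $a(c^*)=1$. From then on, or from the start if $i^*$ does not exist, each coin is flipped while $u_1,\dots,u_i\notin X$. It produces a child only if $u_i$ has a neighbor in $X$, and that child is genuine with $a=0$.

For the first claim, use induction upward from depth $\ell$, where the claim is trivial. Let $t$ have depth less than $\ell$, so that $t$ is active.

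- If $a(t)=1$, take the children in order of creation. Each in turn is $\ell$-open, and so has value 0 or ?. Hence $\mathrm{val}_\ell(t)\ne0$.
- If $a(t)=0$, either an older sibling of $c^*$ has value 1, or $c^*$ is $\ell$-open and has value 1 or ?. Hence $\mathrm{val}_\ell(t)\neq1$.

For the second claim, let $t$ be active at depth $\ell$. Every node $s$ on its path is genuine and $\ell$-open. Suppose that $\mathrm{val}_\ell(s)={?}$, as is true for $s=t$. No older sibling of $s$ has value 1. The younger siblings are genuine with $a=0$, so each in turn is $\ell$-open and has value 0 or ?. Thus the parent of $s$ has value ?, and we continue to the root. $\square$

**Theorem 2** *For every graph and every $\lambda>0$, the output of the Recycler has distribution $\pi$ and is independent of the trees it builds.*

**Proof.** Suppose Visit is run at a root with $X\sim\pi_H$. The conditions for an exchange do not involve $X(u_i)$, and $\lambda(1-\theta)=\theta$. Given the earlier coins, each step therefore preserves the product law of $(X,b)$. By induction, the coins used by the tree are independent, and the final $X$ has law $\pi_H$ independently of them.

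By Lemma 1, the value of the root for large $\ell$ is 0 exactly when the initial $X$ meets its list. Thus the condition on $X$ in Case 3 is an event determined by the tree. Given Case 3 and the tree, the new $X$ again has law $\pi_H$.

Cases 1 and 2 produce $x$ with probability $(1-\theta)\pi_H(x)$, and each independent set $x+v$ with probability $\theta\pi_H(x)$. Given only that one of these two cases occurred, $X$ has law $\pi_{H+v}$. Induction on the rounds finishes the proof. $\square$

### 2.1 The Pruned Tree

The full tree is too large to build. The coins below an inactive node never interact with $X$, so we postpone them until they are needed. To *expand* a node is to create its children. Let $W$ count the root and the children of live nodes.

The values of a node $y$ can be computed level by level. To pass from level $k$ to level $k+1$, expand those nodes of depth $k$ whose whole path from $y$ has $\mathrm{val}_k={?}$, unless they are already expanded. Then update the values along these paths.

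To decide whether a child, of depth $\ell$, of an active node $p$ is open, do this up to level $\ell$ for each older sibling $y$ along its path. By Lemma 1, $p$ is live, so all ancestors of $y$ have value ? at the levels $k\le\ell-1$. Hence only live nodes are ever expanded. When Visit ends we evaluate the root in the same way, which finds all live nodes and so determines $W$.

There are at most $W$ tests of openness, each costing $O(W^2)$. A list $A_t$ is found in time $O(\Delta W)$ by marking the vertices deleted along the path to $t$. For an active node, the condition $X\subseteq H_t\setminus\{u_1,\dots,u_{i-1}\}$ just says that $i^*$ does not exist or $i\le i^*$.

The neighbors of a vertex $u$ need to be compared with $X$ only when a coin shows 1 and $u\notin X$. Such a scan either creates a node or adds $u$ to $X$. Each removal from $X$ also creates a node, and $u$ is added at most once more often than it is removed. The total time is therefore at most

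$$C_1\Big(n+m+\Delta\sum W^3\Big), \tag{1}$$

where $C_1$ is an absolute constant and the sum is over the trees built. The algorithm releases its output at exactly time (1). By Theorem 2, it is then interruptible.

## 3 Rejection With Compensation

The second algorithm starts from the rejection sampler of [15], with partition functions estimated by Monte Carlo. Bad estimates cause some outputs to appear too rarely. As in [10], a second branch makes up the difference, but here that branch must also run in polynomial time.

We show that every shortfall can be traced, deterministically, to a specific large deviation in the random input. The second branch produces such deviations on purpose. The tracing uses Yao's hybrid argument [20], in the spirit of Jeřábek's constructive treatment of approximate counting [14].

Let $T=n^{c_1}$ and $\eta=T^{-c_2}$, where $c_1$ and then $c_2$ are large absolute constants. Put

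$$\xi=T^{-3},\qquad J=\lceil T^3\ln T\rceil,\qquad a_j=\lambda(1+\xi)^{-j}\quad(0\le j\le J).$$

From now on $a$ denotes one of the fugacities $a_j$. Fix an order on $V$. The random input $r$ consists of two tables of independent uniforms, each with $K$ rows.

Consider a finite Markov process with kernels $P_t$, driven by one uniform per step, and a final payoff in $[0,1]$. Its *estimate* $f_t(y)$ is the average payoff of $K$ runs started from state $y$ at time $t$. Run $k$ uses entry $(k,s)$ of a table for its step at time $s$. An *alarm* is named by a process, a time $t$, a state $y$ and a sign. It *sounds* if

$$\pm\big(f_t(y)-P_tf_{t+1}(y)\big)>\eta .$$

**The first table.** For each $a$ and each nonempty $R\subseteq V$ with first vertex $v$, we use the following process. Start at the empty set. In stage $k=1,\dots,|R|$, take $T^2$ steps of the lazy heat bath chain on the set $R^k$ of the last $k$ vertices of $R$. The payoff is 1 if $v$ ends unoccupied, and 0 otherwise.

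A step does nothing with probability $1/2$, and otherwise picks $u\in V$ uniformly. If $u\in R^k$, it vacates $u$ with probability $1/(1+a)$, and with the remaining probability occupies $u$ if no neighbor is occupied. We set $f_t(x)=0$ unless $x$ is an independent subset of $R$.

Suppressing $a$, put $\hat Z(\emptyset)=M(\emptyset)=1$ and

$$\hat Z(R)=\frac{\hat Z(R-v)}{\max\{f_0(\emptyset),1/10\}},\qquad M(R)=\hat Z(R-v)+a\hat Z(R\setminus N[v]).$$

Call $(R,a)$ a *fault* if $M(R)/\hat Z(R)$ lies outside $[(1+1/n)^{-1},\,1+1/n]$.

**The second table.** An *instance* is a triple $(I,H,a)$ with $I\subseteq H$ and no vertex of $H$ adjacent to a vertex of $I$. Its weight $w(x)$ is $a^{|x|}$ on independent sets with $I\subseteq x\subseteq H$, and 0 elsewhere.

Its *proposal* $q$ decides the $n$ vertices in order. It keeps the set $R$ of vertices that are neither decided nor forced, initially $R_0=H\setminus I$. It occupies the first vertex $v$ of $R$ with probability $a\hat Z(R\setminus N[v])/M(R)$. Thus $q$ and $w$ have the same support. If $R_0\supsetneq R_1\supsetneq\cdots$ are the sets met while producing $x$, then

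$$\frac{w(x)}{q(x)}=M_w\prod_{i\ge1}\frac{M(R_i)}{\hat Z(R_i)},\qquad M_w=a^{|I|}M(R_0). \tag{2}$$

So any $x$ with $w(x)/q(x)\notin[M_w/3,3M_w]$ exhibits a fault on a proper subset of $H$.

A *test function* is a product of at most six factors of the forms

$$x_u,\qquad \mathbf 1[x\cap A=\emptyset],\qquad (1+\xi)^{|x|}/2,\qquad f(x),\qquad f(x\triangle\{u\}),$$

where $f$ is any estimate from the first table. For each instance and test function $\phi$, the second table drives the proposal with payoff $\phi(x)\min\{1,w(x)/(3M_wq(x))\}$. The states of this process are the prefixes of positive probability.

Every alarm, for either table, has a name of $L=O(n+\log T)$ bits. We take $K=\lceil4(3n+L)/\eta^2\rceil$. Each quantity above can be computed from $r$ in polynomial time. The following is proved in Section 4.2.

**Theorem 3** *Let $\lambda\le\lambda_c$. There is a deterministic polynomial time algorithm which, given any $r$ and any fault, finds an alarm that sounds.*

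### 3.1 The Compensating Branch

Fix an alarm $\alpha$ at time $t$, and fix all of $r$ except the column $U_1,\dots,U_K$ used at that time. The quantity tested by $\alpha$ equals $K^{-1}\sum_kz_k(U_k)$. Here each $z_k$ is a computable step function with $O(n)$ pieces, mean zero and values in $[-1,1]$. Hence

$$\rho_\alpha(r)=\prod_k\big(1+\tfrac\eta2z_k(U_k)\big)$$

is a probability density. We sample from it by drawing the other entries uniformly and then this column by inversion. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$,

$$\rho_\alpha(r)\ge e^{K\eta^2/4}\ge2^{3n+L}\quad\text{whenever $\alpha$ sounds.} \tag{3}$$

For the instance $(\emptyset,V,\lambda)$, define the shortfall $s_r(x)=\max\{0,\,w(x)/(3M_w)-q(x)\}$. It is at most $4^n$, because $M_w\ge1$. If it is positive, then (2) and Theorem 3 determine a sounding alarm $\alpha(r,x)$.

**Compensated Rejection**

> **Choose** one of the two cases, each with probability $1/2$
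>
> **Case 1:** Draw $r$ uniformly, then draw $x$ from $q$ with fresh randomness. **Output** $x$ with probability $\min\{1,w(x)/(3M_wq(x))\}$
>
> **Case 2:** Draw $x\in\{0,1\}^V$ and $\alpha\in\{0,1\}^L$ uniformly. **If** $\alpha$ names an alarm, draw $r$ from $\rho_\alpha$. **If** moreover $s_r(x)>0$ and $\alpha(r,x)=\alpha$, **output** $x$ with probability $2^{n+L}s_r(x)/\rho_\alpha(r)$
>
> **Fail** if nothing was output

**Theorem 4** *For $\lambda\le\lambda_c$, this algorithm always halts in time $n^{O(1)}$ and succeeds with probability at least $1/21$. Given success, its output has law $\pi$.*

**Proof.** By (3), the probability used in Case 2 is at most 1. With expectations taken over uniform $r$, Case 1 outputs $x$ with probability $E\min\{q(x),w(x)/(3M_w)\}$. Summing over $\alpha$ shows that Case 2 outputs $x$ with probability $E\,s_r(x)$. Altogether $x$ is output with probability $w(x)\,E[1/(6M_w)]$, which is proportional to $\pi(x)$.

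By (3), Markov's inequality and a union bound, no alarm sounds with probability at least $1-2^{-3n}\ge7/8$. In that event there is no fault, by Theorem 3, and (2) shows that Case 1 accepts with probability at least $1/9$. $\square$

Padding each attempt to the same length and repeating until success gives an interruptible sampler. This is the second term of Theorem 1.

## 4 Analysis

Both algorithms rest on one inequality. It is a quantitative form of the contraction of the potential $\operatorname{arcsinh}\sqrt R$ from [16].

**Lemma 2** *Let $0<a\le(1-\delta)\lambda_c$, $d\le D$ and $p_1,\dots,p_d\in[0,1]$. Put $R=a\prod_i(1-p_i)$, $p=R/(1+R)$ and $y=\sqrt{(1+\delta/9)Dp}$. Then*

$$\sum_i\sqrt{pp_i}\le\frac{\sqrt{1-(1-y)^2}}{1+\delta/20}.$$

**Proof.** We may assume $R>0$. Let $s=\sum p_i$, $z=D(s-1)/(D-1)\ge-2$ and $b=(D-1)e^z\geq 1/8$. By the inequality of arithmetic and geometric means,

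$$R\le(1-\delta)\lambda_c(1-s/D)^D\le(1-\delta)/b.$$

Hence $1/p\ge1+(1+\delta)b\ge(1+\delta/9)(1+b)$. Also

$$1+b\ge1+(D-1)(1+z/2)^2\ge D(1+s)^2/4 .$$

So $y\le2/(1+s)$, which gives $y^2s\le2y-y^2$. By Cauchy–Schwarz, $(\sum\sqrt{pp_i})^2\le Dps=y^2s/(1+\delta/9)$. Finally, $(1+\delta/20)^2\le1+\delta/9$. $\square$

### 4.1 The Size of the Pruned Tree

Let $\delta>0$. Regard any node as the root of its own subtree, and put

$$L_h=\lambda P(\mathrm{val}_h=1),\qquad U_h=\lambda P(\mathrm{val}_h\ne0).$$

Then $L_0=0$ and $U_0=\lambda$. A superscript $i$ denotes the same quantity for a child of index $i$, at level $h-1$. The number of such children has generating function $1/(1+\lambda(1-s))$, so

$$U_h=\lambda\prod_i\frac1{1+L^i},\qquad L_h=\lambda\prod_i\frac1{1+U^i}. \tag{4}$$

**Decay of the gap.** Let $\Phi(R)=\sqrt D\operatorname{arcsinh}\sqrt R$. Let $\epsilon_h$ be the largest value of $\Phi(U_h)-\Phi(L_h)$ among all possible nodes other than the roots made in Case 3. These nodes have lists of length at most $D$.

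Set $R=\lambda\prod(1+R_i)^{-1}$, and move each $\Phi(R_i)$ linearly from $\Phi(L^i)$ to $\Phi(U^i)$ in unit time. Then $\Phi(R)$ falls from $\Phi(U_h)$ to $\Phi(L_h)$. With $p_i=R_i/(1+R_i)$, its speed is at most $\epsilon_{h-1}\sum\sqrt{pp_i}$. By Lemma 2,

$$\epsilon_{h-1}\ge(1+\delta/20)\int_{\Phi(L_h)}^{\Phi(U_h)}\Big(1+\tfrac12(1-y)^2\Big)\,d\Phi .$$

We have $dy/d\Phi\ge1/(1+R)\ge1/5$. So the integral of $(1-y)^2$ over an interval of length $\epsilon$ is at least $\epsilon^3/300$, and

$$\epsilon_{h-1}\ge(1+\delta/20)(\epsilon_h+\epsilon_h^3/600).$$

Since $\epsilon_0\le\sqrt8$, the cubic term gives $\epsilon_h\le30/\sqrt{h+1}$ by induction. Using this for $h\le1/\delta$, and geometric decay afterwards, we get $\sum_h\epsilon_h=O(\delta^{-1/2})$.

For $h\ge1$ let $g_h=\ln(U_h/L_h)$. The derivative of $\ln(1+R)$ with respect to $\Phi(R)$ is at most $2\sqrt{\lambda/D}$. So (4) gives $g_h\le9\epsilon_{h-1}$ at every node, roots included. Put $\Gamma_h=9\sum_{k<h}\epsilon_k=O(\delta^{-1/2})$.

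**The number of live nodes.** Let $E_h$ be the expected number of live nodes at depth $h$, and let $e_h=\lambda E_h/U_h\ge E_h$. A node of depth $h$ in the subtree of a child $c$ is live exactly when it is live in that subtree and no sibling of $c$ has $\mathrm{val}_h=1$. Differentiating the generating function gives

$$e_h=\sum_i\frac{U^i}{1+L^i}\,e^i .$$

We claim that $e_h\le5g_h\exp(\Gamma_{h-1})$. For $h=1$ this says $\lambda d\le5d\ln(1+\lambda)$, which is true. For the inductive step, convexity of $s\mapsto\ln(1+\exp s)$ gives

$$\sum_i\frac{U^ig^i}{1+L^i}=\sum_i\exp(g^i)\frac{L^ig^i}{1+L^i}\le\exp(9\epsilon_{h-2})\sum_i\ln\frac{1+U^i}{1+L^i}=\exp(9\epsilon_{h-2})\,g_h .$$

This proves the claim, and so $\sum_hE_h\le\exp(O(\delta^{-1/2}))$.

**Moments.** Let $m_k$ be the largest value of $E[W^k]$ over all possible nodes taken as root. Whether a node is live does not depend on the coins below it. Its number of children has mean at most 12 and bounded third moment. In particular $m_1\le\exp(O(\delta^{-1/2}))$.

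Consider a tuple of nodes counted by $W$, not all equal. Its last common ancestor $t$ is live. The tuple meets at least two of the following sets: $\{t\}$, and the subtrees of the children of $t$. These subtrees are independent, and a member lying in one of them is counted by that subtree's own $W$. Summing over $t$ gives

$$m_2=O(m_1^3),\qquad m_3=O\big(m_1(m_1^3+m_1m_2)\big)=O(m_1^5).$$

Each vertex takes at most $1+\lambda$ rounds of the Recycler in expectation. By the proof of Theorem 2, each round adds at most $\theta m_3$ to the mean of $\sum W^3$. So the mean of (1) is $O(n+m+n\lambda\Delta m_3)$. Since $\lambda\Delta\le12$, this proves the first term of Theorem 1.

### 4.2 Finding an Alarm

We now prove Theorem 3. Given a fault $(H^*,a^*)$, it is enough to find either a sounding alarm or a fault on a proper subset of $H^*$, since this can be repeated at most $n$ times. Call either outcome a *find*.

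The proof should be read as a program. It makes polynomially many checks, on computably chosen instances with $H\subseteq H^*$. A failed check yields a find. We show that if all checks pass, then $(H^*,a^*)$ is not a fault. The mixing argument in Steps 1 and 2 follows [2, 4, 5]. What is new is that it is carried out for empirical measures, for every $r$.

For an instance, run its proposal on each row of the second table, and give each outcome $x$ the mass $K^{-1}\min\{3M_w,w(x)/q(x)\}$. Let $\tilde Z$ be the total mass and $\mu$ the normalized measure. By (2) we may check that every row has $w/q\ge M_w/3$, so that $\tilde Z\ge M_w/3$.

**Lemma 3** *Take two instances, test functions $\phi_1,\phi_2$, numbers $b_1,b_2>0$ and a set $F$. Suppose that $b_1w_1(x)\phi_1(x)=b_2w_2(x\triangle F)\phi_2(x\triangle F)$ for all $x$. Then either*

$$|b_1\tilde Z_1\mu_1(\phi_1)-b_2\tilde Z_2\mu_2(\phi_2)|\le9n\eta\,(b_1\tilde Z_1+b_2\tilde Z_2),$$

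*or we can make a find in polynomial time.*

**Proof.** For a prefix $y$, let $Q_k(y)=3b_kM_{w_k}q_k(y)$, where $q_k(y)$ is the probability of that prefix. Let $S_k(y)$ be $Q_k(y)$ times the estimate from $y$, or 0 if $q_k(y)=0$. For $k=2$, evaluate both after flipping the coordinates of $y$ that lie in $F$.

Then $Q_k(y)=Q_k(y0)+Q_k(y1)$. Unless an alarm sounds at $y$, we also have $|S_k(y)-S_k(y0)-S_k(y1)|\le\eta Q_k(y)$.

If the stated inequality fails, the empty prefix satisfies

$$|S_1(y)-S_2(y)|>(n-\mathrm{length}(y))\,\eta\,(Q_1(y)+Q_2(y)).$$

Unless an alarm sounds, this property passes to $y0$ or to $y1$. We thus reach a full vector with $S_1\ne S_2$. By the hypothesis, one of the two instances has $w>3M_wq$ there, and (2) gives a fault. $\square$

Write $\approx$ and $\lesssim$ for relations that hold up to an additive error $T^{c}\eta^{1/c}$, where $c$ is an absolute constant not depending on $c_1$ or $c_2$. Along each induction below these errors add, and there are only $T^{O(1)}$ of them. Lemma 3 gives three identities, each checked when it is used. They extend by linearity to combinations of test functions.

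Let $\mathcal E$ be the event $v\in x$, for $v\in H\setminus I$, or the event $x\cap A=\emptyset$, for $A$ disjoint from $I$. Then $w\mathbf 1_{\mathcal E}$ is the weight of another instance, and

$$\tilde Z_{\mathcal E}/\tilde Z\approx\mu(\mathcal E),\qquad\mu(\phi\mathbf 1_{\mathcal E})\approx\mu(\mathcal E)\,\mu_{\mathcal E}(\phi). \tag{5}$$

For $v\in H\setminus I$, taking $F=\{v\}$ gives

$$\mu(\phi(x)\,x_v)\approx a\,\mu\big(\phi(x+v)\,\mathbf 1[x\cap N[v]=\emptyset]\big). \tag{6}$$

If $\mu'$ belongs to the same $I$ and $H$ with $a_{j+1}$ in place of $a_j$, then

$$\mu(\phi)\approx\mu'\big((1+\xi)^{|x|}\phi\big)\big/\mu'\big((1+\xi)^{|x|}\big). \tag{7}$$

**Step 1: influences.** Fix $I$ and $a=a_j$ with $j\ge1$, and let $t_j=a_j/\lambda$. Let $p(H,u)=\mu(x_u)$ in the instance $(I,H,a)$. For $v\in H\setminus I$, define $\psi(H,v,v)=1$ and

$$\psi(H,v,u)=p(H\setminus N[v],u)-p(H-v,u)\quad(u\ne v).$$

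Put $B(H,v)=\sum_u|\psi(H,v,u)|\le n$. Writing $p=p(H,v)$, identities (5) and (6) give

$$p(H,u)-p(H-v,u)\approx p\,\psi(H,v,u),\qquad\mathrm{Cov}_\mu(x_u,x_v)\approx p(1-p)\,\psi(H,v,u). \tag{8}$$

Let $u_1,\dots,u_d$ be the neighbors of $v$ in $H$. Put $H_i=H\setminus\{v,u_1,\dots,u_{i-1}\}$ and $p_i=p(H_i,u_i)$. Again by (5) and (6), $p\approx R/(1+R)$ with $R=a\prod(1-p_i)$. In particular $p\lesssim\min\{a,4/5\}$. Deleting the $u_i$ one at a time and using (8) gives

$$B(H,v)\lesssim1+\sum_ip_iB(H_i,u_i). \tag{9}$$

Let $\Theta(H,v)=B(H,v)\sqrt{Dp}$. If $d\le D$, then (9) and Lemma 2 give

$$\Theta(H,v)\lesssim\sqrt8+\kappa\max_i\Theta(H_i,u_i),\qquad\kappa=\frac1{1+(1-t_j)/20},$$

where an empty maximum is 0. Each $u_i$ has at most $D$ neighbors in $H_i$. The program follows only the maximizing index, for at most $n$ steps, and this shows that $\max_i\Theta(H_i,u_i)\lesssim21\sqrt8/(1-t_j)$.

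We also have $\sum_i\sqrt{p_i/D}\lesssim\frac32\sqrt{8t_j}$. For any $d\le\Delta$, (9) now yields

$$B(H,v)\lesssim\beta_j:=\min\Big\{n,\ 1+\frac{252\sqrt{t_j}}{1-t_j}\Big\}.$$

Let $f$ be an estimate from the first table. For $v\in H\setminus I$, let $\mu_v$ be the measure $\mu_{\mathcal E}$ for the event $v\in x$. Put $p_v=\mu(x_v)$, $z_v=\mu_v(f)-\mu(f)$ and $Y=\sum_vp_vz_v^2$.

By (5), $Y\approx\mathrm{Cov}_\mu(f,\sum z_vx_v)$. By (8), $\mathrm{Var}_\mu(\sum z_vx_v)\lesssim\beta_jY$. Cauchy–Schwarz holds exactly for $\mu$, so $Y\lesssim\frac12(\beta_j\mathrm{Var}_\mu f+Y)$. That is,

$$\sum_vp_v\big(\mu_v(f)-\mu(f)\big)^2\lesssim\beta_j\mathrm{Var}_\mu f. \tag{10}$$

**Step 2: variance.** Let $\mathcal D_f(x)=\sum_{v\in x}(f(x)-f(x-v))^2$. We show that for every instance

$$\mathrm{Var}_\mu f\lesssim n^{c_0}\big(T\,\mu(\mathcal D_f)+1/T\big), \tag{11}$$

where $c_0$ is an absolute constant independent of $c_1$ and $c_2$.

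Let $\mu$ have fugacity $a_j$ with $j<J$. Take $\mu'$ as in (7), and let $p_v=\mu'(x_v)$. Expanding (7) to first order and using (5), for $0\le\phi\le1$ we have

$$\mu(\phi)\approx\omega\Big(\mu'(\phi)+\xi\sum_{v\in H\setminus I}p_v\,\mu'_v(\phi)\Big)+O(n^2\xi^2),\qquad\omega=\frac1{1+\xi\sum_{v\in H\setminus I} p_v}.$$

The main term is a convex combination. Apply this to $\mathcal D_f/n$ and to $(f-\mu'(f))^2$. For the latter, (10) gives

$$\mathrm{Var}_\mu f\lesssim(1+\xi\beta_{j+1})\,\omega\Big(\mathrm{Var}_{\mu'}f+\xi\sum_vp_v\mathrm{Var}_{\mu'_v}f\Big)+O(n^2\xi^2).$$

Let $\Lambda_j=\prod_{j<i\le J}(1+\xi\beta_i)$, and let $\Psi(\mu)=\mathrm{Var}_\mu f/\Lambda_j-\mu(\mathcal D_f)$ at fugacity $a_j$. We have shown that

$$\Psi(\mu)\lesssim\max\{\Psi(\mu'),\max_v\Psi(\mu'_v)\}+O(n^3\xi^2).$$

Again the program follows only the maximizer, until it reaches $j=J$. There

$$(f(x)-f(I))^2\le\mathcal D_f(x)+\mathbf 1[|x\setminus I|\ge2].$$

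So $\Psi\lesssim n^2a_J^2$, by two uses of (6). Since $a_J=O(1/T)$ and $J\xi^2=O(T^{-2})$, the original instance has $\Psi\lesssim O(n^3/T^2)$. Finally,

$$\ln\Lambda_0\le\xi J+2\int_0^\infty\min\Big\{n,\frac{126}{\sinh(s/2)}\Big\}\,ds\le\ln T+O(\ln n),$$

and (11) follows.

**Step 3: the estimates are accurate.** Fix a nonempty $R\subseteq H^*$ with first vertex $v$, and let $f_t$ be the estimates of its process at fugacity $a^*$. Let $\mu^k$ belong to $(\emptyset,R^k,a^*)$, and let $P$ be the kernel of stage $k$.

For each step $t$ of that stage, check that no alarm sounds on the support of $\mu^k$, which has at most $K$ points. Then $f_t\approx Pf_{t+1}$ on that support. By (6), $\mu^k(P\phi)\approx\mu^k(\phi)$ for $\phi=f_{t+1}$ and for $\phi=f_{t+1}^2$. Also $P(f^2)-(Pf)^2\ge\mathcal D_f/(20n)$ there, since $P(x,x)\ge1/2$ and $P(x,x-u)\ge1/(10n)$ for $u\in x$. Therefore

$$\mu^k(f_t)\approx\mu^k(f_{t+1}),\qquad\mathrm{Var}_{\mu^k}f_t\lesssim\mathrm{Var}_{\mu^k}f_{t+1}-\mu^k(\mathcal D_{f_{t+1}})/(20n).$$

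The variances lie in $[0,1]$, so one of the $T^2$ steps has $\mu^k(\mathcal D_{f_{t+1}})\lesssim20n/T^2$. Apply (11) at that step, and carry the bound back to the starting time $s$ of the stage. This gives $\mathrm{Var}_{\mu^k}f_s\lesssim21n^{c_0+1}/T$.

The instance of $\mu^{k-1}$ arises from that of $\mu^k$ by requiring one vertex to be unoccupied, an event of probability $\gtrsim1/5$. By (5) and Cauchy–Schwarz,

$$|\mu^{k-1}(f_s)-\mu^k(f_s)|\lesssim5\sqrt{21n^{c_0+1}/T}.$$

The measure $\mu^0$ is concentrated on the empty set, and the last $f_t$ is the payoff. Sum over the stages, and take $c_1$ and then $c_2$ large. Using (5), we obtain

$$\big|f_0(\emptyset)-\tilde Z(R-v)/\tilde Z(R)\big|\le1/(1000n^2),$$

where $\tilde Z(R)$ belongs to $(\emptyset,R,a^*)$. The ratio here is at least $1/6$.

We have $\tilde Z(\emptyset)=\hat Z(\emptyset)=1$. Multiplying at most $n$ of these ratios shows that $\hat Z/\tilde Z$ is within $1\pm1/(50n)$ on each of $H^*$, $H^*-v$ and $H^*\setminus N[v]$, where $v$ is now the first vertex of $H^*$. By (5) and (6),

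$$\big(\tilde Z(H^*-v)+a^*\tilde Z(H^*\setminus N[v])\big)\big/\tilde Z(H^*)\approx1.$$

So $M(H^*)/\hat Z(H^*)$ is within $1\pm1/(10n)$, and $(H^*,a^*)$ is not a fault. Hence some check must fail. This proves Theorem 3 and completes the proof of Theorem 1. $\square$

### 4.3 A Lower Bound

**Theorem 5** *Suppose an interruptible algorithm samples exactly from $\pi$, for some $\lambda>0$, on all $\Delta$-regular graphs given by adjacency lists. On a bipartite $\Delta$-regular graph, it almost surely takes at least $m-\Delta$ steps.*

**Proof.** Let $S$ be one side of the graph, so that $\pi(S)>0$. Time and output are independent. If the claim fails, the algorithm therefore outputs $S$ in fewer than $m-\Delta$ steps with positive probability.

Such a run leaves more than $\Delta$ edges unread at both ends. Two of them, $uv$ and $u'v'$ with $u,u'\in S$, are disjoint. Some fixed such pair is unread with positive probability. Replace it by $uu'$ and $vv'$ in the same list positions. The new graph is $\Delta$-regular, and the algorithm still outputs $S$ with positive probability. But $S$ is no longer independent. $\square$
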